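# How many iterates does the ergodic rate of the indefinite proximal augmented Lagrangian method need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal augmented Lagrangian method with indefinite proximal regularization (PALM-IPR) has an $\mathcal O(1/t)$ rate for the average of its first $t$ iterates. We ask how many of these iterates must enter the average. We consider convex programs with $m$ linear constraints and a KKT point, and fix the parameters inside the convergence range. The error is the augmented Lagrangian gap, required to be small for all KKT multipliers at once. We prove that the worst-case error of the best convex combination of $s$ iterates has the exact order
$$\frac1t+\min\left\{\frac{m}{st},\ \frac{1}{s^{3/4}\sqrt{t\log(2+t^{2/3}/s)}}\right\}.$$
Hence the ergodic rate needs $\Theta(\min\{m,t^{2/3}\})$ iterates. The count is the same if the constraint violation must also be $\mathcal O(1/t)$. The upper bounds come from a deterministic and a randomized rule, neither of which uses a solution. The lower bounds hold for all convex weights, on problems that depend on $s$ and $t$.

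**Keywords.** Proximal augmented Lagrangian method; ergodic convergence rate; sparse averaging; lower bounds.

**AMS Subject Classification:** 90C25, 90C60, 65K05

## 1 Introduction

Consider the convex program
$$\min\{\theta(x)\mid Ax=b,\ x\in\mathbb R^n\},\tag{1}$$
with $A\in\mathbb R^{m\times n}$ and optimal value $\theta^*$. Starting from $w^0=(x^0,\lambda^0)$, PALM-IPR [13] generates $w^k=(x^k,\lambda^k)$ by
$$\begin{cases}x^{k}=\operatorname{argmin}_x\left\{\theta(x)-\langle\lambda^{k-1},Ax-b\rangle+\frac\beta2\|Ax-b\|^2+\frac12\|x-x^{k-1}\|_G^2\right\},\\ \lambda^{k}=\lambda^{k-1}-\gamma\beta(Ax^{k}-b),\end{cases}\tag{2}$$
where $G=rI-\beta A^\top A$. Two assumptions are in force throughout.

**Assumption 1.1.** The function $\theta$ is proper, convex and lower semicontinuous. The KKT set $\mathcal W^*=\{(x^*,\lambda^*):A^\top\lambda^*\in\partial\theta(x^*),\ Ax^*=b\}$ is nonempty.

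**Assumption 1.2.** The constants $\beta,\bar\sigma>0$, $\gamma\in(0,2)$ and $r>\frac{2+\gamma}{4}\beta\bar\sigma^2$ are fixed, and $\|A\|\le\bar\sigma$.

The factor $(2+\gamma)/4$ is the optimal one found by He, Ma and Yuan [6], and it allows $G$ to be indefinite. For $\gamma=1$, (2) is the Chambolle–Pock method [1] applied to (1).

Following Lin, Liu and Li [9], Zhou [13] measures accuracy by
$$\mathcal G(x,\lambda^*)=\theta(x)-\theta^*-\langle\lambda^*,Ax-b\rangle+\frac c2\|Ax-b\|^2,\tag{3}$$
where $c>0$ is fixed and $\lambda^*$ is a KKT multiplier. Theorem 4.1 of [13] bounds (3) by $\mathcal O(1/t)$ at the average of $t$ iterates, for every $\lambda^*$ simultaneously. The algorithm in [13], however, returns a single iterate, and its application is sparse image reconstruction. In such problems averaging is costly, because supports and ranks add up [8]. This suggests a question: *what is the best guarantee in (3) for a convex combination of only $s$ iterates?*

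Earlier work treats the two extremes. For the alternating direction method of multipliers (ADMM), Davis and Yin [3] proved the rate $\mathcal O(1/t)$ for the average and $o(t^{-1/2})$ for the last iterate, and showed that the latter exponent is sharp. Chen et al. [2] proved $\Omega(t^{-1/2})$ bounds on the KKT residual of both outputs. Nonergodic $\mathcal O(1/t)$ rates are available when the iteration itself is changed by Nesterov or Halpern acceleration [2, 8]. Nonuniform weights on all iterates are studied in [4]. Closest in spirit is the work of Zhu, Zhang and Xia [14] on the best point in the convex hull of projected subgradient iterates. We know of no earlier result on how the rate depends on the number of iterates used.

We determine this dependence for (3), up to constants, for all $s$, $m$ and $t$ (Theorem 4.1). In particular, $\min\{m+1,\lceil t^{2/3}\rceil\}$ iterates retain the full ergodic rate, and no smaller order does. A single well-chosen iterate achieves $\mathcal O(\min\{m/t,(t\log t)^{-1/2}\})$ in (3). The last iterate can be as bad as $t^{-3/4}$ already for $m=2$ (Proposition 5.1).

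The proofs use several classical tools: Carathéodory recombination [10], stratified sampling [5], a logarithmic cutoff, the Fejér kernel bound for power sums [11, Chapter 5], and convex interpolation [12]. The main new ingredient is Lemma 4.2. It shows that fast undamped oscillations, which (2) produces on a *concave* quadratic, can be embedded in a run on a convex function.

## 2 Preliminaries

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\beta,\gamma,r,\bar\sigma,c$. We assume $w^0\notin\mathcal W^*$. Let $w^\circ=(x^\circ,\lambda^\circ)$ be the KKT point nearest to $w^0$, and put $R=\|w^0-w^\circ\|$.

**Definition 2.1.** An *$s$-term average* is a point $\hat x=\sum_{k=1}^tp_kx^k$, where $p$ is a probability vector with at most $s$ nonzero entries. Set
$$E(x)=\sup_{w^*\in\mathcal W^*}\frac{\mathcal G(x,\lambda^*)}{\|w^0-w^*\|^2},\qquad F(x)=\frac{\mathcal G(x,\lambda^\circ)}{R^2}+\frac{\|Ax-b\|}{R}.$$
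Define $\mathcal E(s,m,t)=\sup\inf_{\hat x}E(\hat x)$. The infimum is over all $s$-term averages. The supremum is over all starting points and all problems with at most $m$ constraints that satisfy Assumptions 1.1 and 1.2. Define $\mathcal F(s,m,t)$ in the same way from $F$.

The statement $E\lesssim1/t$ is the normalized form of the estimate in [13]. The quantity $F$ also controls the objective error, since
$$|\theta(x)-\theta^*|\le\mathcal G(x,\lambda^\circ)+\|\lambda^\circ\|\|Ax-b\|.$$
Note that $\mathcal G(x,\lambda^*)$ is nonnegative, convex in $x$ and affine in $\lambda^*$.

Write $v^k=Ax^k-b$. The subproblem in (2) is strongly convex, and its solution is characterized by
$$g^k:=A^\top(\lambda^{k-1}-\beta v^{k-1})-r(x^k-x^{k-1})\in\partial\theta(x^k).\tag{4}$$
The next estimates follow the arguments of [6, 7]. We prove them for completeness.

**Lemma 2.1.** For every $w^*\in\mathcal W^*$ and $j\ge0$,
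$$\sup_k\|w^k-w^*\|^2+\sum_{k\ge1}\mathcal G(x^k,\lambda^*)\lesssim\|w^0-w^*\|^2,\tag{5}$$
$$\sum_{k>j}\|v^{k+1}-v^k\|^2\lesssim\frac{R^2}{j+1}.\tag{6}$$

*Proof.* Put $\kappa=(2-\gamma)\beta/4$ and $P=G+\kappa A^\top A$. By Assumption 1.2,
$$V(y,\mu):=\tfrac12\|y\|_P^2+\tfrac\kappa2\|Ay\|^2+\tfrac1{2\gamma\beta}\|\mu\|^2\asymp\|(y,\mu)\|^2 .$$
Suppose that $\mu^k=\mu^{k-1}-\gamma\beta Ay^k$, and let
$$\xi^k=A^\top(\mu^{k-1}-\beta Ay^{k-1})-r(y^k-y^{k-1}).$$
Then $\xi^k=A^\top\mu^{k-1}-\beta A^\top Ay^k-(P-\kappa A^\top A)(y^k-y^{k-1})$, and
$$\langle\mu^{k-1},Ay^k\rangle=\frac{\|\mu^{k-1}\|^2-\|\mu^k\|^2}{2\gamma\beta}+\frac{\gamma\beta}{2}\|Ay^k\|^2 .$$
With $V_k=V(y^k,\mu^k)$, expanding the squares gives
$$V_{k-1}-V_k=\langle\xi^k,y^k\rangle+\tfrac12\|y^k-y^{k-1}\|_P^2+\tfrac\kappa2\|A(y^k+y^{k-1})\|^2.\tag{7}$$
The sum of the last two terms is $\gtrsim\|y^k-y^{k-1}\|^2+\|Ay^k\|^2$.

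First take $(y^k,\mu^k)=w^k-w^*$. Then $\xi^k=g^k-A^\top\lambda^*$, so
$$\langle\xi^k,y^k\rangle\ge\theta(x^k)-\theta^*-\langle\lambda^*,v^k\rangle\ge0.$$
Summing (7) proves (5). For $w^*=w^\circ$ it also gives $\sum_k\|w^{k+1}-w^k\|^2\lesssim R^2$.

Next take $(y^k,\mu^k)=w^{k+1}-w^k$. Then $\xi^k=g^{k+1}-g^k$, and $\langle\xi^k,y^k\rangle\ge0$ by monotonicity of $\partial\theta$. Thus $V_k$ is nonincreasing and $\sum_kV_k\lesssim R^2$, which gives $V_j\lesssim R^2/(j+1)$. Summing (7) over $k>j$ proves (6). ∎

Both the upper and the lower bounds use the Fejér kernel
$$K_N(\omega)=\sum_{q\in\mathbb Z}\Big(1-\frac{|q|}N\Big)_+e^{\mathrm iq\omega}=\frac{\sin^2(N\omega/2)}{N\sin^2(\omega/2)},\qquad 0\le K_N\le K_N(0)=N.\tag{8}$$

## 3 Two sparse averaging rules and their convergence rates

The first rule is effective when there are few constraints.

**Algorithm 1** (recombination).

1. Find a basic optimal solution $q$ of the linear program
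$$\min\Big\{\sum_{k=1}^tq_k\big(\theta(x^k)+\tfrac c2\|v^k\|^2\big)\ \Big|\ q\ge0,\ \sum_kq_k=1,\ \sum_kq_kv^k=\frac1t\sum_kv^k\Big\}.$$
2. Keep the $s$ largest entries of $q$ and rescale them to a probability vector $p$.
3. Output $\hat x=\sum_kp_kx^k$.

**Theorem 3.1.** The output of Algorithm 1 satisfies $E(\hat x)\lesssim\frac1t+\frac m{st}$. If $s\ge m+1$, then also $F(\hat x)\lesssim1/t$.

*Proof.* The program has $m+1$ equations, so $q$ has at most $m+1$ nonzero entries. Hence $p_k\le\max\{1,(m+1)/s\}\,q_k$ for all $k$.

The uniform vector is feasible, and the term of (3) containing $\lambda^*$ has the same average under every feasible vector. Therefore, for every multiplier,
$$\sum_kq_k\mathcal G(x^k,\lambda^*)\le\frac1t\sum_{k=1}^t\mathcal G(x^k,\lambda^*).$$
Since $\mathcal G$ is convex and nonnegative, the first claim follows from (5).

If $s\ge m+1$, then $p=q$ and $A\hat x-b=(\lambda^0-\lambda^t)/(\gamma\beta t)$. By (5), its norm is $\lesssim R/t$. ∎

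The second rule does not depend on $m$. Its indices can be drawn before the run starts.

**Algorithm 2** (stratified sampling in a random window). Let $T=\lfloor t/4\rfloor$, and let $h\ge1$ be an integer with $L:=sh\le T/2$.

1. Draw $j$ uniformly from $\{2T+1,\dots,3T\}$.
2. For $i=1,\dots,s$, draw $k_i$ independently and uniformly from $B_i=\{j+(i-1)h+1,\dots,j+ih\}$.
3. Output $\hat x=\frac1s\sum_ix^{k_i}$.

Put $J=\lfloor\log_2(T/L)\rfloor\ge1$. To analyze the rule we majorize the window by
$$\psi(q)=\frac2J\sum_{i=1}^J\Big(1-\frac{|q|}{2^iL}\Big)_+,\qquad q\in\mathbb Z.$$

**Lemma 3.1.** We have $\psi(q)\ge1$ for $|q|\le L$, $\psi(q)=0$ for $|q|\ge T$, and $\sum_q\psi(q)\le4T/J$. Moreover, $z_j:=\sum_k\psi(k-j)v^k$ satisfies $\mathbb E\|z_j\|\lesssim R/J$.

*Proof.* The first three claims follow from the definition and $2^JL\le T$.

Let $\hat\psi(\omega)=\sum_q\psi(q)e^{\mathrm iq\omega}$ and $\xi=|\sin(\omega/2)|$. For $\xi\neq0$, (8) gives
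$$|1-e^{\mathrm i\omega}|\,|\hat\psi(\omega)|\le\frac4J\sum_{i=1}^J\min\Big\{2^iL\xi,\ \frac1{2^iL\xi}\Big\}\le\frac{16}J.$$
Set $\mu^k=\lambda^k-\lambda^\circ$ for $0\le k\le t$, and $\mu^k=0$ otherwise. For $2T<j\le3T$, the function $\psi(\cdot-j)$ is supported in $\{1,\dots,t\}$. Hence $\gamma\beta z_j=\sum_k\psi(k-j)(\mu^{k-1}-\mu^k)$. Parseval's identity and (5) yield
$$\sum_{j=2T+1}^{3T}\|\gamma\beta z_j\|^2\le\frac{256}{J^2}\sum_k\|\mu^k\|^2\lesssim\frac{tR^2}{J^2}.$$
Dividing by $T\asymp t$ proves the last claim. ∎

**Theorem 3.2.** The output of Algorithm 2 satisfies
$$\mathbb E\,F(\hat x)\lesssim\frac1{sh}+\frac h{t\sqrt s},\qquad \mathbb E\,E(\hat x)\lesssim\frac1{shJ}+\frac h{t\sqrt s}.\tag{9}$$

*Proof.* Put
$$a_k=\mathcal G(x^k,\lambda^\circ),\qquad \hat a=\frac1s\sum_ia_{k_i},\qquad \hat v=A\hat x-b,\qquad \bar v=\frac1L\sum_{k=j+1}^{j+L}v^k.$$
Each $k_i$ takes any given value with probability at most $1/T$. So (5) gives $\mathbb E\hat a\lesssim R^2/t\le R^2/(LJ)$.

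Given $j$, the vector $\hat v-\bar v$ is the mean of $s$ independent centered vectors. By the Cauchy–Schwarz inequality, the $i$th has squared norm at most $h\sum_{k\in B_i}\|v^{k+1}-v^k\|^2$. A given index lies in $\{j+1,\dots,j+L\}$ with probability at most $L/T$. By (6),
$$\mathbb E\|\hat v-\bar v\|^2\le\frac h{s^2}\cdot\frac LT\sum_{k>2T}\|v^{k+1}-v^k\|^2\lesssim\frac{h^2R^2}{st^2}.\tag{10}$$
Also $\|\bar v\|=\|\lambda^j-\lambda^{j+L}\|/(\gamma\beta L)\lesssim R/L$ and $\mathcal G(\hat x,\lambda^\circ)\le\hat a$. This proves the first estimate.

For the second, take any $w^*\in\mathcal W^*$, and put $R_*=\|w^0-w^*\|\ge R$ and $\zeta=\lambda^*-\lambda^\circ$. Then $\|\zeta\|\le2R_*$ and
$$\mathcal G(x^k,\lambda^*)=a_k-\langle\zeta,v^k\rangle\ge0.$$
This nonnegativity lets us replace the window by its majorant:
$$-L\langle\zeta,\bar v\rangle\le\sum_{k=j+1}^{j+L}\mathcal G(x^k,\lambda^*)\le\sum_k\psi(k-j)a_k-\langle\zeta,z_j\rangle .$$
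By convexity, $\mathcal G(\hat x,\lambda^*)\le\hat a-\langle\zeta,\hat v\rangle$. Dividing by $R_*^2$ and taking the supremum over $w^*$ gives
$$E(\hat x)\le\frac1{R^2}\Big(\hat a+\frac1L\sum_k\psi(k-j)a_k\Big)+\frac2R\Big(\|\hat v-\bar v\|+\frac{\|z_j\|}L\Big).$$
Finally, $\mathbb E\sum_k\psi(k-j)a_k\le\frac4J\sum_ka_k\lesssim R^2/J$. Lemma 3.1 and (10) bound the remaining terms. ∎

From now on, let $X=t^{2/3}/s$.

**Corollary 3.1.** For all positive integers $s,m,t$,
$$\mathcal F(s,m,t)\lesssim\frac1t+\frac1{s^{3/4}\sqrt t},\qquad \mathcal E(s,m,t)\lesssim\frac1t+\frac1{s^{3/4}\sqrt{t\log(2+X)}}.$$

*Proof.* Suppose first that $X\ge X_0$, a large absolute constant. Take $\ell=1$ for the first estimate and $\ell=\log(2+X)$ for the second. The number $s^{-1/4}\sqrt{t/\ell}=t^{1/3}X^{1/4}\ell^{-1/2}$ is at least $1$. Let $h$ be its ceiling. Then $sh\le2tX^{-3/4}$, so $h$ is admissible and $J\gtrsim\log(2+X)$. Now apply (9).

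If $X<X_0$, use only $\lfloor t^{2/3}/X_0\rfloor\le s$ iterates, which gives $\mathcal O(1/t)$ by the first case. If this integer is zero, then $t$ is bounded and $\hat x=x^1$ suffices by (5). ∎

## 4 Optimality of the rates

We identify $\mathbb R^2$ with $\mathbb C$, with inner product $\operatorname{Re}(\bar xy)$. For $z\in\mathbb C\setminus\{0,1\}$, define
$$\Gamma(z)=|z|^2+\frac{|1-z|^2}\gamma,\qquad \sigma(z)=|1-z|\sqrt{\frac r{\gamma\beta\Gamma(z)}},\qquad \epsilon(z)=\frac r{\Gamma(z)}-r.$$

**Lemma 4.1.** Let $A=\sigma(z)$, $b=0$ and $\mu=\gamma\beta\sigma(z)z/(1-z)$. The sequences $x^k=z^k$ and $\lambda^k=\mu z^k$ satisfy the multiplier update in (2), and the vector $g^k$ defined in (4) equals $\epsilon(z)x^k$. Moreover $|\mu|^2\le\gamma\beta r$. If $|z|=1$, then $\epsilon(z)=-\beta\sigma(z)^2$.

*Proof.* We have $\lambda^k-\lambda^{k-1}=-\gamma\beta\sigma z^k$. By definition, $\gamma\beta\sigma^2=r|1-z|^2/\Gamma$ and $r-\beta\sigma^2=r|z|^2/\Gamma$. Hence
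$$\frac{g^k}{z^k}=\frac{\gamma\beta\sigma^2}{1-z}+\frac{r-\beta\sigma^2}z-r=\frac r\Gamma(1-\bar z+\bar z)-r=\epsilon .$$
The same two identities give $|\mu|^2=\gamma\beta r|z|^2/\Gamma\le\gamma\beta r$ and the last claim. ∎

An undamped oscillation is therefore a run on a concave quadratic. In the next lemma, slow and weakly damped modes supply enough convexity to compensate for it between any two iterates. Put $\nu=\sqrt{\gamma/(4t)}$.

**Lemma 4.2.** There are constants $t_0,\delta,\eta>0$ with the following property. Let $t\ge t_0$, $0<\Omega\le\nu$ and $M\Omega\le t^{-1/4}$. Let $\rho_1,\dots,\rho_M>0$ satisfy
$$\sum_{l=1}^M\frac{\rho_l^2}{(l\Omega)^2}\le1,\qquad\sum_{l=1}^M\rho_l^2(l\Omega)^2\le\frac1{t^2}.\tag{11}$$
Then there are a problem with at most $4M$ constraints, satisfying Assumptions 1.1 and 1.2, and a starting point with $\|w^0\|\lesssim1$, such that:

(a) $b=0$, the solution is $x^*=0$, and $\theta\ge0=\theta^*$;

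(b) for $1\le k\le t$, the first $M$ complex components of $v^k$ are $\delta\rho_le^{\mathrm il\Omega k}$;

(c) every element of the following set is a KKT multiplier:
$$Z=\{\zeta:\|\zeta\|\le1,\ \langle\zeta,v^k\rangle\le\eta/t\ \text{ for }1\le k\le t\}.$$

*Proof.* *Step 1: the sequence.* Let $M_0=\min\{M,\lfloor\nu/\Omega\rfloor\}\ge1$, and put
$$z_l=e^{\mathrm il\Omega}\quad(1\le l\le M),\qquad z_l'=(1-1/t)e^{\mathrm il\Omega}\quad(1\le l\le M_0).$$
On the variables $x=(u,y)\in\mathbb C^M\times\mathbb C^{M_0}$, let $A$ be diagonal with entries $\sigma(z_l)$ and $\sigma(z'_l)$. For large $t$ we have $\|A\|\le\bar\sigma$ and $\sigma(z_l)\asymp l\Omega$. Also
$$1-\Gamma(z_l')\ge\frac1t-\frac{t^{-2}+\nu^2}\gamma\ge\frac1{2t},$$
so $\epsilon(z_l')\ge r/(2t)$. For $\delta\in(0,1]$, to be fixed below, set
$$u_l^k=\frac{\delta\rho_l}{\sigma(z_l)}z_l^k,\qquad y_l^k=\frac{(z_l')^k}{\sqrt{M_0}}.$$
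Take the correspondingly scaled multipliers from Lemma 4.1. Then (b) holds, and $\|w^0\|\lesssim1$ by (11). Moreover $g^k=\nabla Q(x^k)$ for the indefinite quadratic form
$$Q(u,y)=-\frac\beta2\sum_l\sigma(z_l)^2|u_l|^2+\frac12\sum_l\epsilon(z_l')|y_l|^2.$$

*Step 2: convexity along the sequence.* We claim that, for a small constant $\delta$ and $\eta=r/128$,
$$Q(x^k)\ge\eta/t,\qquad Q(x^j-x^k)\ge0\qquad(1\le j,k\le t).\tag{12}$$
By (11) and the Cauchy–Schwarz inequality, $\sum_l\rho_l^2\le1/t$. Since $(1-1/t)^{2t}\ge1/16$, we get $Q(x^k)\ge\frac r{64t}-\frac{\beta\delta^2}{2t}$. This gives the first inequality.

For the second, fix $j,k$ and put
$$D(l)=|e^{\mathrm il\Omega(j-k)}-1|,\qquad U=\frac1{M_0}\sum_{l=1}^{M_0}D(l)^2.$$
We have $|(z_l')^j-(z_l')^k|^2\ge(1-1/t)^{j+k}D(l)^2$. Therefore
$$Q(x^j-x^k)\ge\frac{rU}{64t}-\frac{\beta\delta^2}2\sum_{l=1}^M\rho_l^2D(l)^2.\tag{13}$$
The function $D$ is even and subadditive, with $D(0)=0$. For $1\le l\le M_0$ this gives
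$$D(l)^2\le\frac2{M_0}\sum_{i=1}^{M_0}\big(D(i)^2+D(l-i)^2\big)\le6U.$$
By subadditivity again, $D(l)^2\le6U\lceil l/M_0\rceil^2$ for every $l\ge1$. For $l\le M$ we have $\lceil l/M_0\rceil\le1+2l\Omega/\nu$, because either $M_0=M$ or $M_0\ge\nu/(2\Omega)$. Hence, by (11),
$$\sum_{l=1}^M\rho_l^2D(l)^2\le6U\Big(\frac2t+\frac8{\nu^2t^2}\Big)=\frac{6U}t\Big(2+\frac{32}\gamma\Big).$$
So the right side of (13) is nonnegative for a small constant $\delta$, and (12) is proved.

*Step 3: the objective.* Define the finite convex function
$$\theta(x)=\max\Big\{\max_{1\le k\le t}\big[\langle g^k,x\rangle-Q(x^k)\big],\ \max_{\zeta\in Z}\langle\zeta,Ax\rangle\Big\}.\tag{14}$$
The $k$th affine piece equals $Q(x)-Q(x-x^k)$. By (12) and the definition of $Z$, the maximum at $x=x^j$ equals $Q(x^j)$ and is attained by the $j$th piece. Thus $g^j\in\partial\theta(x^j)$. By (4), the sequence of Step 1 is the run of PALM-IPR on $\theta$ up to time $t$.

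Since $0\in Z$ and $Q(x^k)>0$, we have $\theta\ge0=\theta(0)$ and $A^\top Z\subset\partial\theta(0)$. As $A$ is invertible, (a) and (c) follow. ∎

The next lemma is the classical power sum inequality; see [11, Chapter 5].

**Lemma 4.3.** Let $p$ be a probability vector with at most $s$ nonzero entries. Put $\pi_l=\sum_kp_ke^{\mathrm il\Omega k}$ and $f_l=1-l/(M+1)$. Then
$$S:=\sum_{l=1}^Mf_l|\pi_l|^2\ge\frac12\Big(\frac{M+1}s-1\Big).$$

*Proof.* By (8),
$$1+2S=\sum_{j,k}p_jp_kK_{M+1}(\Omega(j-k))\ge(M+1)\sum_kp_k^2\ge\frac{M+1}{s}.\qquad∎$$

We can now answer the question of Section 1.

**Theorem 4.1.** Under Assumptions 1.1 and 1.2, for all positive integers $s,m,t$,
$$\mathcal E(s,m,t)\asymp\frac1t+\min\left\{\frac m{st},\ \frac1{s^{3/4}\sqrt{t\log(2+t^{2/3}/s)}}\right\}.\tag{15}$$
Furthermore,
$$\mathcal F(s,m,t)\asymp\begin{cases}\dfrac1t+\dfrac1{s^{3/4}\sqrt t},&s\le m/8,\\[2mm] \dfrac1t,&s\ge m+1.\end{cases}\tag{16}$$

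*Proof.* The upper bounds are Theorem 3.1 and Corollary 3.1. We prove the lower bounds in three parts.

(1) *The term $1/t$.* Consider $\min\{\frac r{2t}y^2\mid\bar\sigma u=0\}$ on $\mathbb R^2$, started from $(u,y,\lambda)=(0,1,0)$. Here $R=1$, and $y^k=(1+1/t)^{-k}\ge e^{-1}$ for $k\le t$. Hence $\mathcal E,\mathcal F\gtrsim1/t$. This also settles all bounded $t$, so from now on $t$ is large.

(2) *The first case of (16).* If $s>t^{2/3}$, part (1) suffices. Otherwise take
$$M=2s,\qquad\Omega=\nu s^{-3/4},\qquad\rho_l=\Omega/2.$$
The two sums in (11) are at most $\pi^2/24$ and $2\nu^4\le t^{-2}$. Also $M\Omega\le\sqrt2\,t^{-1/3}$. So Lemma 4.2 gives a problem with at most $8s\le m$ constraints and $R\lesssim1$. By (b) and Lemma 4.3, every $s$-term average satisfies
$$\|A\hat x\|^2\ge\frac{\delta^2\Omega^2}4\sum_{l=1}^M|\pi_l|^2\ge\frac{\delta^2\Omega^2}8.$$
Thus $F(\hat x)\gtrsim s^{-3/4}t^{-1/2}$.

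(3) *The second term of (15).* This term equals $B/t$, where
$$B=\min\Big\{\frac ms,\ \frac{X^{3/4}}{\sqrt{\log(2+X)}}\Big\}.$$
By part (1) we may assume $B\ge8$. Put $d=\lfloor B/4\rfloor\ge2$ and $\ell=1+\log d$. Then $X>1$ and $\ell\le\log(2+X)$, so
$$4ds\le m,\qquad 2d^2\ell\le X^{3/2}=ts^{-3/2}.\tag{17}$$
Choose
$$M=ds,\qquad\Omega=\frac{2\ell}t,\qquad\rho_l^2=\frac{\min\{l\ell,\,d\}}{t^2}.$$
We have $\sum_{l\le d}1/l\le\ell$ and $\sum_{l>d}d/l^2\le1$. Together with (17), this gives
$$\sum_l\frac{\rho_l^2}{(l\Omega)^2}\le\frac{\ell^2+1}{4\ell^2}\le1,\qquad\sum_l\rho_l^2(l\Omega)^2\le\frac{4d^4s^3\ell^2}{t^4}\le\frac1{t^2}.$$
Also $\ell\le1+\log t$ and $M\Omega\le2\ell t^{-1/3}$. Hence Lemma 4.2 applies for large $t$, and its problem has at most $m$ constraints.

Let $\hat x$ be any $s$-term average for this problem, with $\pi_l,f_l,S$ as in Lemma 4.3. Then $S\ge(d-1)/2\ge d/4$, so $\chi:=d/(4S)\le1$. Put $\alpha=\min\{1/2,\,2\eta/\delta\}$. Define $\zeta$ by
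$$\zeta_l=-\frac{\alpha\chi f_l\pi_l}{t\rho_l}\qquad(1\le l\le M),$$
with all other components zero. Since $|\pi_l|\le1$ and $0\le f_l\le1$,
$$\|\zeta\|^2\le\alpha^2\chi^2\Big(\sum_{l\le d}\frac1{l\ell}+\frac Sd\Big)\le\frac54\alpha^2\le1.$$
By (b) and the nonnegativity of the Fejér kernel,
$$\langle\zeta,v^k\rangle=\frac{\alpha\chi\delta}{2t}\Big(1-\sum_jp_jK_{M+1}(\Omega(k-j))\Big)\le\frac\eta t\qquad(1\le k\le t).$$
By (c), $(0,\zeta)$ is a KKT point, and its distance from $w^0$ is $\lesssim1$. Finally, (a) gives
$$\mathcal G(\hat x,\zeta)\ge-\langle\zeta,A\hat x\rangle=\frac{\alpha\chi\delta S}t=\frac{\alpha\delta d}{4t}\gtrsim\frac Bt .$$
This proves (15). ∎

**Corollary 4.1.** Let $m=m(t)$ and $s=s(t)$. If $s\ge\min\{m+1,t^{2/3}\}$, then both $\mathcal E$ and $\mathcal F$ are $\mathcal O(1/t)$. Conversely, if either is $\mathcal O(1/t)$, then $s/\min\{m,t^{2/3}\}$ is bounded away from zero.

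*Proof.* The first claim follows from Theorem 3.1 and Corollary 3.1. By (15), $t\mathcal E$ is bounded only if $\min\{m/s,X\}$ is bounded. By (16), $t\mathcal F\gtrsim X^{3/4}$ whenever $m/s\ge8$, so the same holds for $\mathcal F$. ∎

**Remark 4.1.** The lower bound in (15) uses many multipliers. If the multiplier is unique, then (5) shows that some iterate has $E\lesssim1/t$. But no deterministic rule can always identify it from $A$, $b$, the iterates and the values $\theta(x^1),\dots,\theta(x^t)$.

Indeed, let $\zeta$ be the vector that part (3) associates with the output of such a rule. In (14), replace the maximum over $Z$ by $\max\{\langle\zeta,Ax\rangle,-t^{-2}\}$. The observed data do not change. The new objective is linear near $0$, so $(0,\zeta)$ is its only KKT point, and $\mathcal G(\hat x,\zeta)\ge\alpha\delta d/(4t)-t^{-2}$. Thus (15) is also a lower bound for such rules on problems with a unique KKT point. Part (2) needs no restriction on the rule, since it works with $Z$ replaced by $\{0\}$.

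**Remark 4.2.** The matrices in Lemma 4.2 have small norm. One may append a variable $x'$ and the constraint $\bar\sigma x'=0$, with $x'$ and its multiplier started at zero. This leaves the run unchanged and makes $\|A\|=\bar\sigma$. For large $t$, the matrix $G$ is then indefinite whenever $r<\beta\bar\sigma^2$.

## 5 Comparison with the last iterate

For fixed $m$, Algorithm 1 with $s=1$ finds one iterate with $E=\mathcal O(1/t)$. The last iterate has no such guarantee once $m\ge2$. In this section the constants may also depend on $m$.

**Proposition 5.1.** Let $m\ge2$. For every large $t$ there are a linear program with $m$ equality constraints and a unique KKT point, and a starting point, such that
$$E(x^t)\gtrsim t^{-\frac12-\frac1{2m}}.$$

*Proof.* Put $\phi=t^{-1/(2m)}$, $\omega_i=t^{-1/2}\phi^{i-1}$ for $1\le i<m$, and $\omega_m=1/t$. For small $\omega>0$,
$$\Gamma(e^{\mathrm i\omega})>1\ge\Gamma\big((1-2\omega^2/\gamma)e^{\mathrm i\omega}\big).$$
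So there are $z_i=\varrho_ie^{\mathrm i\omega_i}$ with $\epsilon(z_i)=0$ and $1-2/(\gamma t)\le\varrho_i<1$. For some constant $C$, it follows that $1\le\varrho_i^{-q}\le1+Cq/t$ when $0\le q\le t$.

Let $a=\bar\sigma/(2\sqrt m)$. For $\tau>0$ to be chosen, consider the following problem in real variables, with the condition $y\ge0$ included in $\theta$:
$$\min\{\tau y\mid\sigma(z_i)u_i+ay=0\ \ (1\le i\le m),\ \ y\ge0\}.$$
Its only KKT point is $0$, and $\|A\|\le\bar\sigma$ for large $t$. We start with $y^0=0$. If $y^{k-1}=0$, then (4) gives
$$y^k=\frac1r\Big(a\sum_i(\lambda_i^{k-1}-\beta v_i^{k-1})-\tau\Big)_+.\tag{18}$$

While $y$ stays zero, real parts of complex multiples of the sequences in Lemma 4.1 solve the remaining equations. For those sequences, $\lambda^{k-1}-\beta v^{k-1}=\frac{r(z-1)}{\sigma z}z^k$, and the coefficient has modulus $\asymp1$. We can therefore choose $w^0$ with $\|w^0\|\lesssim1$ so that, until $y$ leaves zero, the sum in (18) equals $H(t-k)$, where
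$$H(q)=\varrho_1^{-q}\cos(\omega_1q+\phi)+\sum_{i=2}^{m-1}\varrho_i^{-q}\cos\omega_iq-2(Cm+1)\varrho_m^{-q}\sin\frac qt .$$
For $1\le q\le t$, the inequality $\sin(q/t)\ge q/(2t)$ gives
$$H(0)-H(q)\ge\big[\cos\phi-\cos(\omega_1q+\phi)\big]+\sum_{i=2}^{m-1}(1-\cos\omega_iq)+\frac qt.$$

If $\omega_1q\le\pi$, the bracket equals $2\sin(\phi+\omega_1q/2)\sin(\omega_1q/2)\gtrsim\phi\omega_1$. If $\omega_1q>\pi$, the bracket is at least $-\phi^2/2$, and there are two cases.

- Some $i\le m-1$ has $\omega_iq\le\pi$. The first such $i$ has $\omega_iq>\pi\phi$, so $1-\cos\omega_iq\ge2\phi^2$.
- Otherwise $q/t=\phi^2\omega_{m-1}q>\pi\phi^2$.

Since $\phi\ge\omega_1$, in all cases $H(0)-H(q)\ge\Delta:=c_1\phi t^{-1/2}$ for a constant $c_1>0$.

Take $\tau=a(H(0)-\Delta)$, which is $\gtrsim1$ for large $t$. By (18), $y^k=0$ for $k<t$ and $y^t=a\Delta/r$. Hence $\mathcal G(x^t,0)\ge\tau y^t\gtrsim\phi t^{-1/2}$. ∎

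## 6 Conclusions

For fixed parameters in the convergence range, we have found the exact worst-case order of criterion (3), uniformly over multipliers, for convex combinations of $s$ iterates of PALM-IPR. The ergodic rate requires $\Theta(\min\{m,t^{2/3}\})$ iterates. Recombination attains the first of these counts, and stratified sampling attains the second in expectation.

Three questions remain open. We have not determined $\mathcal F$ throughout the range $m/8<s\le m$. We do not know whether the exponent in Proposition 5.1 is sharp. Finally, the hard objectives (14) are built for the purpose, and fewer iterates may suffice for a particular function such as the $\ell_1$ norm.
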